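# The Cost of Editing a Unique Normal Form for Tensor Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor train stores a tensor of order $d$ as a chain of $d$ cores. An invertible operation on one mode, such as negating a boolean variable, alters only one of them. Vilmart recently gave tensor trains a unique normal form of minimal ranks over any field. In that form, the same operation can alter $d-1$ cores.

We determine, over every field, how much of this loss is forced by uniqueness. If input ranks up to $\log_2 d$ are allowed, every unique normal form of minimal ranks must sometimes rewrite $\Omega(\log d)$ cores, and there is one that never rewrites more than $\lceil\log_2 d\rceil+1$. Dropping minimality helps only at a high price. For fixed $m$, fixed mode dimension, and a fixed input rank that is large enough in terms of $m$, the least output rank of a unique normal form rewriting at most $m$ cores is $2^{\Theta(d^{1/m})}$.

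Some assumption on the input rank is necessary: we also build a minimal normal form that rewrites at most $r^2+1$ cores on tensors of ranks at most $r$, whatever their order. Over finite fields, both minimal forms are computable in Las Vegas polynomial time.

## 1 Introduction

Tensor trains, or matrix product states, compress a tensor of order $d$ into a chain of $d$ small tensors called cores [7]. Over $\mathbb F_2$, they generalise binary decision diagrams (BDDs) [6]. Much of their convenience comes from locality. Applying an invertible matrix to one mode updates one core, and exchanging two adjacent modes updates two. For BDDs, the latter fact is the basis of dynamic variable reordering [11].

A train of minimal ranks is only unique up to changes of basis between consecutive cores. Vilmart [13] removed this freedom over arbitrary fields, with a normal form built on the LDPU matrix decomposition. De Colnet and Szeider [3] have since obtained strictly canonical forms for tree-shaped networks. With such a form, equal tensors have identical cores.

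Locality, however, can be lost. We will see that one negation can change $d-1$ cores of the LDPU form, already at rank 2. Call *sensitivity* the largest number of cores of a normal form that change when one core of a minimal train is replaced and the train stays minimal. Is a large sensitivity a defect of this particular form, or of uniqueness itself?

*We show that, over any field and for input ranks up to $r\ge\log_2 d$, the best sensitivity of a normal form of minimal ranks is $\Theta(\log d)$. We also show that a constant sensitivity $m$ costs output ranks $2^{\Theta(d^{1/m})}$, when the mode dimension is fixed and $r$ is a constant that is large enough in terms of $m$.*

For smaller $r$, the best sensitivity of a minimal form lies between $\Omega(\min(r,\log d))$ and $O(\min(r^2,\log d))$. We do not close this gap. Throughout, we count rewritten cores, and not the time needed to find them.

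That unique representations can make updates expensive was shown for dictionaries by Snyder [12] and by Andersson and Ottmann [1]. For families of infinite matrix product states, topological obstructions to a continuous choice of cores are known [9]. Neither line of work bounds the sensitivity of a tensor train form, and we know of no earlier non-trivial bound on it.

Our logarithmic construction follows the familiar pattern of giving a sequence a canonical description block by block, as in [5]. Our lower bounds add up information over the levels of a tree, in the spirit of [8], although here a core may hold any amount of information. The obstruction is that one change of the tensor can be made from many different cores, while a unique form must record it in the same way in every case.

Section 2 defines sensitivity and examines the LDPU form. Section 3 collects the facts we need about pieces of trains. Section 4 builds the normal forms, and Section 5 gives the lower bounds. Complete proofs are in the appendix.

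## 2 Tensor Trains

Fix a field $F$ and integers $d,n\ge2$. Logarithms are in base 2 unless indicated.

**Definition 1.** A *train* is a tuple of *cores* $C=(C_1,\dots,C_d)$, where $C_j[x]\in F^{r_{j-1}\times r_j}$ for $0\le x<n$, and $r_0=r_d=1$. It represents the tensor
$$T[x_1,\dots,x_d]=C_1[x_1]\cdots C_d[x_d].$$
The $j$-th *unfolding* of $T$ is the matrix with rows indexed by $(x_1,\dots,x_j)$ and columns by $(x_{j+1},\dots,x_d)$. The train is *minimal* if each *rank* $r_j$ equals the rank of that unfolding. We write $\mathcal T(d,n,r)$ for the set of non-zero tensors whose unfoldings have rank at most $r$.

Every non-zero tensor has a minimal train [13]. We call a core *reduced* if its matrices have full row rank when placed side by side, and full column rank when stacked. The following is standard (see [4] for the real case).

**Lemma 2.** *In a minimal train, the rows $C_1[x_1]\cdots C_j[x_j]$ span $F^{1\times r_j}$, the columns $C_{j+1}[x_{j+1}]\cdots C_d[x_d]$ span $F^{r_j\times1}$, and all cores are reduced. Two minimal trains $C,C'$ of the same tensor satisfy $C'_j[x]=g_{j-1}^{-1}C_j[x]g_j$ for invertible matrices $g_j$, with $g_0=g_d=1$.*

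### 2.1 Sensitivity

**Definition 3.** Two tensors are *neighbours* if they have minimal trains that differ in at most one core. A *normal form* on $\mathcal T(d,n,r)$ is any map $N$ assigning to each tensor a train that represents it.

- $N$ is *minimal* if all its outputs are minimal.
- Its *width* is the largest rank occurring in its outputs.
- Its *sensitivity* is the maximum, over neighbours $T,T'$, of the number of $j$ with $N(T)_j\ne N(T')_j$.

Uniqueness is the fact that $N(T)$ depends on $T$ alone. We assume nothing else about $N$, not even computability.

When $n=2$, we identify a tensor with the multilinear polynomial that takes its values on $\{0,1\}^d$. The *shift* of $x_i$ is the substitution $x_i\leftarrow x_i+1$. It replaces $(C_i[0],C_i[1])$ by $(C_i[1],\,2C_i[1]-C_i[0])$. Being invertible, it preserves the ranks of the unfoldings, so it produces a neighbour. Over $\mathbb F_2$, it is the negation of $x_i$. All our lower bounds are witnessed by shifts.

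### 2.2 The LDPU form as an example

**Proposition 4.** *Over any field, shifting $x_1$ in*
$$(1-x_d)+x_1x_d\prod_{1<j<d}(1-x_j)\ \in\ \mathcal T(d,2,2)$$
*changes $d-1$ cores of the normal form of [13].*

The shift creates a change of basis after the first core. The echelon conditions then push it through all the other cores.

## 3 Segments

To stop this propagation, we will choose most cores by looking at only a part of the train.

**Definition 5.** A *segment* on $[a,b]$ is a sequence $(C_a,\dots,C_b)$ of reduced cores of matching dimensions, with arbitrary outer ranks. Two segments are *equivalent* if $C'_j[x]=g_{j-1}^{-1}C_j[x]g_j$ for invertible matrices $g_{a-1},\dots,g_b$. They are *left-equivalent* if this is possible with $g_{a-1}$ the identity.

By Lemma 2, the restrictions of all minimal trains of $T$ to an interval $I$ lie in one equivalence class, which we denote $[T]_I$. If $T$ and $T'$ are neighbours through core $i$, then
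$$[T]_I=[T']_I\qquad\text{whenever } i\notin I. \tag{1}$$

Representatives of adjacent classes can be joined at the cost of one matrix.

**Lemma 6.** *Let $\gamma$ be a class on $[a,b]$, and let $S$ and $S'$ belong to its restrictions to $[a,j]$ and $[j+1,b]$. There is an invertible $h$ with $(Sh,S')\in\gamma$, where $Sh$ is $S$ with its last core multiplied on the right by $h$.*

An *endomorphism* of a segment is a tuple of square matrices $(g_{a-1},\dots,g_b)$ with $g_{j-1}C_j[x]=C_j[x]g_j$ for all $j,x$. It is an *automorphism* if these matrices are invertible. An endomorphism of the empty segment on $[a+1,a]$ is any $r_a\times r_a$ matrix.

In a minimal train of $T$, call a position $a<i$ *blocking for $i$* if some endomorphism of the segment on $[a+1,i-1]$ does not extend to $[a,i-1]$.

**Lemma 7.** *Each matrix of an endomorphism determines the others, and if one is invertible then all are. For $T\in\mathcal T(d,n,r)$, at most $r^2-1$ positions are blocking for $i$. Whether $a$ is one of them depends only on $[T]_{[a,i-1]}$.*

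## 4 The Normal Forms

Below, "choose" means that one choice is fixed once and for all for each class.

### 4.1 The tree form

Take a binary tree with leaves $1,\dots,d$ in this order, and identify each node with its interval of leaves. For each node $I$ and each class $\gamma$ on $I$, we define a representative $S_I(\gamma)\in\gamma$.

- At a leaf, choose any representative.
- At an internal node, take the representatives $S,S'$ of the restrictions of $\gamma$ to the two children. Choose $h$ as in Lemma 6, and let $S_I(\gamma)=(Sh,S')$.

The segment $S_{[1,d]}([T]_{[1,d]})$ represents a non-zero multiple of $T$. Rescaling the matrix $h$ of the root gives a minimal train of $T$, its *tree form*.

**Theorem 8.** *For a balanced tree, the tree form has sensitivity at most $\lceil\log d\rceil+1$.*

### 4.2 The lazy form

For small ranks, we can remove the dependence on $d$. The idea is to let core $a$ look further and further to its right, and to revise it only when necessary. For $a\le b$, we define a core $D_{a,b}$ depending only on $[T]_{[a,b]}$, such that
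$$S_{a,b}:=(D_{a,b},D_{a+1,b},\dots,D_{b,b})\in[T]_{[a,b]}.$$

**Algorithm 1 (lazy form).** Treat the intervals $[a,b]$ by increasing length.

1. If $a=b$, choose $D_{a,a}\in[T]_{[a,a]}$.
2. Otherwise, if $(D_{a,b-1},S_{a+1,b})\in[T]_{[a,b]}$, set $D_{a,b}=D_{a,b-1}$.
3. Otherwise, let $M$ be $S_{a+1,b}$ without its last core. Choose an automorphism $(g_a,\dots,g_{b-1})$ of $M$ such that $(D_{a,b-1}g_a,S_{a+1,b})\in[T]_{[a,b]}$, and set $D_{a,b}=D_{a,b-1}g_a$.

Return $S_{1,d}$, with its first core rescaled so that it represents $T$.

**Theorem 9.** *The lazy form is a well-defined minimal normal form. Its sensitivity on $\mathcal T(d,n,r)$ is at most $r^2+1$.*

*Proof outline.* Suppose core $i$ is replaced. Cores to its right never look at it. A core $a<i$ can be revised at a stage $b\ge i$ only if $a$ is blocking for $i$, and Lemma 7 counts these positions. ∎

Over finite fields, the choices can be made efficiently.

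**Proposition 10.** *If $F$ is finite, the choices can be fixed so that the tree form and the lazy form are computable from any train, in Las Vegas time polynomial in its size and in $\log|F|$.*

### 4.3 Trading width for sensitivity

With larger ranks, the entries of several cores can be stored in a single one.

**Theorem 11.** *For every $m\ge1$, there is a normal form on $\mathcal T(d,n,r)$ of sensitivity at most $m$ and width at most $r\,(nr^2)^{m\lceil d^{1/m}\rceil}$.*

## 5 Lower Bounds

It suffices to treat $n=2$. Indeed, padding tensors with zero slices preserves ranks and neighbours, and a train of the padded tensor restricts to a train of the original one with the same ranks.

### 5.1 A hard family

Fix integers $k,t,B\ge1$ and $K\ge2$. We use $kt$ *tracks* $\tau$, with $t$ of them assigned to each *level* $1,\dots,k$.

A *block* $\beta$ consists of consecutive variables: one $y_{\beta,\tau}$ for each track, and one $x_{\beta,\delta}$ for each $\delta\in\{-1,0,1\}^{kt}$. Its length is $kt+3^{kt}\le4^{kt}$. Blocks are arranged as follows.

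- A *window* of level $k$ is a block.
- A *group* of level $j$ consists of $K$ consecutive windows of level $j$.
- For $1\le j<k$, a window of level $j$ consists of $B$ consecutive groups of level $j+1$.
- The only window of level $0$ is $[1,d]$. It consists of one group of level 1, followed by unused variables.

This fits as soon as
$$d\ \ge\ K(BK)^{k-1}4^{kt}. \tag{2}$$

A *labelling* $\sigma$ gives each group $v$ a label $\sigma_v\in\{0,1\}^t$, with one bit $\sigma_{v,\tau}$ for each track of the same level. Define
$$\ell_{v,\tau}=\sum_{\beta\subseteq v}\sum_\delta\delta_\tau\,x_{\beta,\delta},\qquad f_\sigma=\sum_\tau\Big(\prod_\beta y_{\beta,\tau}\Big)\prod_{v\text{ of the level of }\tau}(\sigma_{v,\tau}+\ell_{v,\tau}).$$

Groups of the same level are disjoint, so $f_\sigma$ is multilinear. A cut splits at most one affine factor of each summand, so $f_\sigma\in\mathcal T(d,2,2kt)$.

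Shifting $x_{\beta,\delta}$ adds $\delta_\tau$ to $\sigma_{v,\tau}$ for every group $v$ containing $\beta$. Hence **any change of the labels of the $k$ groups containing a given block is achieved by a single shift**. On the other hand, the cores of a window must remember most of its labels.

**Lemma 12.** *Let $N$ have width at most $R$, and let $W$ be a window of level $j-1$. Given the cores of $N(f_\sigma)$ in $W$, there are at most $R^{2t}$ possibilities for the labels of the level-$j$ groups in $W$. There is only one if $j=1$ or if $N$ is minimal.*

These two facts force changes at many scales at once.

**Lemma 13.** *Assume (2) and $r\ge2kt$, and let $N$ be a normal form on $\mathcal T(d,2,r)$ of width at most $R$. Pick a labelling $\sigma$ and a block $\beta$ uniformly and independently. Obtain $\sigma'$ by resampling the labels of the groups containing $\beta$. The expected number of cores in which $N(f_\sigma)$ and $N(f_{\sigma'})$ differ is at least*
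$$k\Big(1-\frac1K\Big)\big(1-2^{-t}-\varepsilon\big),$$
*where $\varepsilon=2\log R/B$ in general, and $\varepsilon=0$ if $N$ is minimal.*

### 5.2 Optimality

**Theorem 14.** *Over any field, every minimal normal form on $\mathcal T(d,n,r)$ has sensitivity at least $\frac14\min(\lfloor r/2\rfloor,\lfloor\log_8d\rfloor)$.*

**Theorem 15.** *Let $m\ge1$ and $r\ge2(m+1)\lceil\log(3m+3)\rceil$. Over any field, a normal form on $\mathcal T(d,n,r)$ of sensitivity at most $m$ and width $R$ satisfies*
$$\log R\ \ge\ \frac{d^{1/m}}{(6m+6)^7}.$$

Together with Section 4, this gives the announced results.

**Corollary 16.** *Over any field, the following hold on $\mathcal T(d,n,r)$ as $d\to\infty$.*

1. *If $r\ge\log d$, the least sensitivity of a minimal normal form is $\Theta(\log d)$.*
2. *For fixed $n$, and fixed $m,r$ as in Theorem 15, the least width of a normal form of sensitivity at most $m$ is $2^{\Theta(d^{1/m})}$.*
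3. *If $r\ge\log d$, every normal form of width $d^{O(1)}$ has sensitivity $\Omega(\log d/\log\log d)$.*

**Remark 17.** The distribution in Lemma 13 does not depend on $N$. The lower bounds therefore also hold for the expected number of rewritten cores when the normal form is drawn at random in advance.

**Remark 18.** Over $\mathbb F_2$, the lower bounds also hold for exchanges of adjacent variables, with $d$ and $r$ doubled. Encode each variable $x$ by the pair $(x,1-x)$, and let the tensor vanish on other pairs. A negation then becomes an exchange. A normal form with cores $\hat C_j$ for the encoded tensors yields one for the original tensors, with cores $\hat C_{2j-1}[x]\hat C_{2j}[1-x]$. This preserves minimality, and increases neither the width nor the number of rewritten cores.

## 6 Conclusion

The LDPU form may rewrite almost the whole train after a local operation. This can be reduced to logarithmically many cores while keeping uniqueness, minimal ranks and, over finite fields, Las Vegas polynomial time. Once the input ranks reach $\log d$, no minimal form does asymptotically better. Allowing polynomial width saves at most a factor $O(\log\log d)$.

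Three questions remain open. For fixed $r$ and large $d$, is the best sensitivity of a minimal form of order $r$, of order $r^2$, or in between? Can polynomial width really save the factor $\log\log d$? Finally, can the rewritten cores be found in time polylogarithmic in $d$?

## A Proofs

**Proof of Lemma 2.** Let $L_j$ and $R_j$ be the matrices formed by the stated rows and columns. The $j$-th unfolding is $L_jR_j$ and has rank $r_j$, so both factors have rank $r_j$. The rows of $L_j$ are combinations of rows of the $C_j[x]$, and the columns of $R_{j-1}$ are combinations of their columns. Hence $C_j$ is reduced.

Two rank factorisations of a matrix satisfy $L'_j=L_jg_j$ and $R'_j=g_j^{-1}R_j$ with $g_j$ invertible. Here $g_0=g_d=1$, since $L_0$ and $R_d$ are empty products. Cancelling the full-rank factors in $L_{j-1}C_j[x]R_j=L'_{j-1}C'_j[x]R'_j$ gives the last claim. ∎

**Proof of Proposition 4.** Take all permutations to be the identity in the definition of the normal form of [13]. By the uniqueness theorem there, a train is the normal form of its tensor whenever, for every $j$:

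- $(C_j[0]\mid C_j[1])$ is in unit row-echelon form, with full row rank;
- the matrix interleaving the rows of $C_j[0]$ and $C_j[1]$ is in column-echelon form, with full column rank.

For a $2\times2$ matrix $A$ and an upper unitriangular $V$, let $C(A,V)$ be the following train. Its first core is $C_1[x]=(1\ \ x)$. Its middle cores are $C_j[0]=I$, $C_j[1]=A$. Its last core is given by $(C_d[0]\mid C_d[1])=V$.

The first condition is clear. For $j<d$, the interleaved matrix has first row $(1\ \ 0)$ and a non-zero second column. For $j=d$, it is a non-zero column. So the second condition also holds.

The given tensor is represented by $C(A,I)$ with $A=\operatorname{diag}(1,0)$. Let $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Since $(1\ \ x+1)=(1\ \ x)U$, the shifted tensor is represented by $C(UAU^{-1},U)$. As $UAU^{-1}\ne A$ and $U\ne I$, cores $2,\dots,d$ all change. ∎

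**Proof of Lemma 6.** Take $C\in\gamma$. Let $(g_{a-1},\dots,g_j)$ transform its left part into $S$, and let $(g'_j,\dots,g'_b)$ transform its right part into $S'$. With $h=g_j^{-1}g'_j$, the tuple $(g_{a-1},\dots,g_{j-1},g'_j,\dots,g'_b)$ transforms $C$ into $(Sh,S')$. ∎

**Proof of Lemma 7.** We have
$$g_{j-1}\,(C_j[0]\mid\dots\mid C_j[n-1])=(C_j[0]g_j\mid\dots\mid C_j[n-1]g_j).$$
The block matrix on the left has full row rank, so $g_j$ determines $g_{j-1}$. If $g_j$ is invertible, the right side has full row rank, so $g_{j-1}$ is invertible. Stacking the matrices gives the other direction.

For $1\le a\le i$, let $E_a$ be the space of last matrices $g_{i-1}$ of the endomorphisms on $[a,i-1]$. Then $E_1\subseteq\dots\subseteq E_i$, the space $E_1$ contains the identity, and $\dim E_i\le r^2$. If $a$ is blocking, then $E_a\ne E_{a+1}$, because $g_{i-1}$ determines the endomorphism. This happens at most $r^2-1$ times.

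Finally, an equivalence of segments conjugates their endomorphisms, compatibly with restriction. So being blocking depends only on $[T]_{[a,i-1]}$. ∎

**Proof of Theorem 8.** For $j<d$, let $u(j)$ be the lowest node containing both $j$ and $j+1$, and let $u(d)=\{d\}$. Core $j$ of the tree form is the representative chosen at leaf $j$, multiplied when $j<d$ by the matrix $h$ of $u(j)$. Unless $u(j)$ is the root, this core depends only on $[T]_{u(j)}$. By (1), for any tree,
$$\text{replacing core } i \text{ can change core } j \text{ of the tree form only if } i\in u(j). \tag{3}$$
The nodes $u(1),\dots,u(d-1)$ are distinct and internal. In a balanced tree, at most $\lceil\log d\rceil$ of them contain $i$. Core $d$ accounts for the additional 1. ∎

**Proof of Theorem 9.** We show by induction on $b-a$ that $S_{a,b}$ is well defined, lies in $[T]_{[a,b]}$, depends only on this class, and satisfies for $a<b$:

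$(*)$ $S_{a,b}$ without its last core is left-equivalent to $S_{a,b-1}$.

The case $a=b$ is immediate. Let $a<b$, write $D^\circ=D_{a,b-1}$, and let $M$ be as in the algorithm.

First, $(D^\circ,M)$ is left-equivalent to $S_{a,b-1}$. If $b=a+1$, the two are equal. Otherwise, $(*)$ gives an equivalence between $M$ and $S_{a+1,b-1}$ whose first matrix is the identity, and we extend it across $D^\circ$ by another identity. In particular, $(*)$ holds when step 2 applies.

Next, $[T]_{[a,b]}$ has a member of the form $(D,S_{a+1,b})$, obtained by changing bases in any member. Both $(D,M)$ and $(D^\circ,M)$ lie in $[T]_{[a,b-1]}$. Thus $D=g_{a-1}^{-1}D^\circ g_a$, where $g_{a-1}$ is invertible and $(g_a,\dots,g_{b-1})$ is an automorphism of $M$. It follows that $(D^\circ g_a,S_{a+1,b})\in[T]_{[a,b]}$, so the choice in step 3 is possible. The set of valid choices depends only on $[T]_{[a,b]}$.

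For any valid choice, $(I,g_a,\dots,g_{b-1})$ transforms $(D^\circ,M)$ into $(D^\circ g_a,M)$, which proves $(*)$. This completes the induction. The output is equivalent to a minimal train of $T$, so it is minimal.

Suppose now that step 3 is used on $[a,b]$, with $a<i\le b$. We claim that $a$ is blocking for $i$. If there were a matrix $g$ with $gD^\circ=D^\circ g_a$, it would be invertible by Lemma 7. Then $(D^\circ,S_{a+1,b})$ would be equivalent to $(D^\circ g_a,S_{a+1,b})$, and step 2 would have applied. Hence, in the segment $(D^\circ,M)\in[T]_{[a,b-1]}$, the endomorphism $(g_a,\dots,g_{i-1})$ on $[a+1,i-1]$ does not extend to $[a,i-1]$. This proves the claim.

Let $T,T'$ be neighbours through core $i$. Before rescaling, core $a$ of the output is $D_{a,d}$.

- For $a>i$, it is the same for both tensors by (1).
- For $a<i$ not blocking, it equals $D_{a,i-1}$ by the claim. By (1) and Lemma 7, both tensors have the same blocking positions and the same $D_{a,i-1}$.

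Only the blocking positions, core $i$ and the rescaled core can differ. These are at most $r^2+1$ cores. ∎

**Proof of Proposition 10.** We use two results on tuples of square matrices over a finite field, under simultaneous conjugation.

- A Las Vegas polynomial-time algorithm maps each tuple to a conjugate tuple that depends only on its conjugacy class [10].
- A deterministic polynomial-time algorithm decides whether two tuples are conjugate, and if so finds a conjugating matrix [2].

Encode a segment as a tuple acting on $\bigoplus_jF^{r_j}$. The tuple consists of the projections onto the summands and, for each $j,x$, the matrix whose only non-zero block is $C_j[x]$, in position $(j-1,j)$. Conjugations between two encodings respect the projections, so they are exactly the equivalences of segments. We can thus test and find equivalences deterministically.

We can also compute a member $\operatorname{can}(\gamma)$ of a class $\gamma$ that depends only on $\gamma$. To do so, take the canonical tuple and read off the cores in the reduced echelon bases of the images of its projections.

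First minimise the input train [13]. For each interval used, compute $\operatorname{can}(\gamma)$ for its class $\gamma$, and use it as the representative if the interval is a single position. Every other choice is obtained, as in the proofs of Lemma 6 and Theorem 9, from a constant number of equivalence computations starting from $\operatorname{can}(\gamma)$. These are deterministic and their inputs depend only on $\gamma$, so their outputs do too.

There are $O(d^2)$ intervals. The final scalar is read from the two outer entries of an equivalence with the minimised input. ∎

**Proof of Theorem 11.** Let $B=\lceil d^{1/m}\rceil$. For $0\le q\le m$, cut $[1,d]$ from the left into *cells* of depth $q$ and length $B^{m-q}$, the last one possibly shorter. Take a binary tree in which all cells are nodes. Let $(M_1,\dots,M_d)$ be the corresponding tree form, padded with zeros so that all inner ranks equal $r$.

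The *owner* of $j<d$ is the deepest cell containing $j$ and $j+1$. The owner of $d$ is its cell of depth $m-1$. Owners have depth less than $m$, and each cell owns at most $B$ positions. By (3), replacing core $i$ changes $M_j$ only if the owner of $j$ is one of the $m$ cells of depth less than $m$ that contain $i$.

Let $p(j)\le j$ be the first position of the owner of $j$. For $z=(x,\alpha,\alpha')$, write $M_j(z)$ for the $(\alpha,\alpha')$ entry of $M_j[x]$. The new train guesses this triple at position $p(j)$ and checks it at position $j$.

Formally, let $P_b=\{j:p(j)\le b<j\}$. The owner of any $j\in P_b$ contains $b$, so $|P_b|\le mB$. Also $P_0=P_d=\emptyset$. Index the rows of the new core $b$ by tuples $(\alpha,(z_j)_{j\in P_{b-1}})$ and its columns by tuples $(\alpha',(z'_j)_{j\in P_b})$. For the letter $x$, put $z'_b=(x,\alpha,\alpha')$. The entry is
$$\prod_{j\,:\,p(j)=b}M_j(z'_j)\quad\text{if } z_j=z'_j\text{ for all }j\in P_{b-1},\qquad\text{and }0\text{ otherwise.}$$

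Given $x_1,\dots,x_d$ and $\alpha_0,\dots,\alpha_d$, exactly one choice of guesses passes all the checks. Its weight is $\prod_jM_j(x_j,\alpha_{j-1},\alpha_j)$. So the new train represents $T$, and its ranks are at most $r(nr^2)^{mB}$.

Its core $b$ depends only on the $M_j$ with $p(j)=b$. Hence only the first positions of the $m$ cells above can change. ∎

**Proof of Lemma 12.** Fix a track $\tau$ of level $j$. In every block of $W$, set $y_{\beta,\tau}=1$ and the other $y$-variables to $0$. All other tracks vanish. Every group of level $j$ lies inside $W$ or is disjoint from it, so $f_\sigma$ becomes $\phi\cdot\psi$, where
$$\phi=\prod_{v\subseteq W\text{ of level }j}(\sigma_{v,\tau}+\ell_{v,\tau})$$
and $\psi$ is a non-zero function of the variables outside $W$.

Under the same substitution, the product of the cores in $W$ is a matrix whose entries are functions of the remaining variables of $W$. Let $U$ be the span of these entries. It is determined by the cores in $W$, and $\dim U\le R^2$. Fixing the outer variables so that $\psi\ne0$ shows that $\phi\in U$.

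If $j=1$, the matrix is $1\times1$, so $\dim U=1$. If $N$ is minimal, the products of the cores on either side of $W$ span their spaces by Lemma 2. Each entry is then a linear combination of restrictions of $\phi\psi$, and again $\dim U=1$.

Each $\ell_{v,\tau}$ is non-constant, so $\ell_{v,\tau}$ and $1+\ell_{v,\tau}$ are linearly independent. Different groups use disjoint variables, so the functions $\phi$ for different values of $(\sigma_{v,\tau})_v$ are linearly independent. At most $\dim U$ of them lie in $U$. Multiplying over the $t$ tracks of level $j$ gives the result. ∎

**Proof of Lemma 13.** Write $c_A(\sigma)$ for the tuple of cores of $N(f_\sigma)$ at the positions in a set $A$. Let
$$W_0\supseteq v_1\supset W_1\supseteq v_2\supset\dots\supseteq v_k\supset W_k=\beta$$
be the windows and groups containing $\beta$. The sets $A_j=W_{j-1}\setminus W_j$ are disjoint. It is therefore enough to prove, for each $j$, that
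$$\Pr[c_{A_j}(\sigma)\ne c_{A_j}(\sigma')]\ \ge\ (1-1/K)(1-2^{-t}-\varepsilon). \tag{4}$$
Let $\sigma''$ be obtained from $\sigma$ by resampling only the label of $v_j$.

*Step 1: resampling one label usually changes its window.* Condition on $W_{j-1}=W$. For a level-$j$ group $v\subseteq W$, let $s_v$ be the number of labels that can be substituted for $\sigma_v$ without changing $c_W(\sigma)$. Then $1\le s_v\le2^t$, and
$$\Pr[c_W(\sigma)=c_W(\sigma'')\mid v_j=v]=2^{-t}\,\mathbb E[s_v].$$
If $j=1$ or $N$ is minimal, then $s_v=1$ by Lemma 12.

Otherwise, let $\sigma_{-v}$ denote all labels except that of $v$, and let $H$ be Shannon entropy. Given $c_W$ and $\sigma_{-v}$, the label $\sigma_v$ is uniform on $s_v$ values. The chain rule, the fact that conditioning does not increase entropy, and Lemma 12 give
$$\sum_v\mathbb E[\log s_v]=\sum_vH(\sigma_v\mid c_W,\sigma_{-v})\le H\big((\sigma_v)_v\mid c_W\big)\le2t\log R,$$
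where $v$ ranges over the $B$ level-$j$ groups of $W$. By concavity of the logarithm, $2^{-t}s\le2^{-t}+(\log s)/t$ for $1\le s\le2^t$. Moreover, $v_j$ is uniform among these groups. In all cases, we get
$$\Pr[c_{W_{j-1}}(\sigma)=c_{W_{j-1}}(\sigma'')]\le2^{-t}+\varepsilon.$$

*Step 2: the change is usually visible outside $W_j$.* Condition on $v_j$, $\sigma$ and $\sigma''$, and suppose that the cores in $W_{j-1}$ differ. The window $W_j$ is still uniform among the $K$ windows of $v_j$. It contains the first differing position of $W_{j-1}$ with probability at most $1/K$. So (4) holds with $\sigma''$ in place of $\sigma'$.

*Step 3: resampling more labels does not make agreement more likely.* Condition on $\beta$. Let $X$ consist of all labels except those of $v_1,\dots,v_k$, and let $Y$ consist of all labels except that of $v_j$. Since $X$ is a function of $Y$, Jensen's inequality gives
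$$\Pr[c_{A_j}(\sigma)=c_{A_j}(\sigma')]=\mathbb E\sum_z\Pr[c_{A_j}=z\mid X]^2\le\mathbb E\sum_z\Pr[c_{A_j}=z\mid Y]^2=\Pr[c_{A_j}(\sigma)=c_{A_j}(\sigma'')].$$
Averaging over $\beta$ proves (4). ∎

**Proof of Theorem 14.** Let $k=\min(\lfloor r/2\rfloor,\lfloor\log_8d\rfloor)$, which we may assume positive. Take $t=B=1$ and $K=2$, so that (2) reads $d\ge8^k$. By Lemma 13, the normal forms of $f_\sigma$ and $f_{\sigma'}$ differ in at least $k/4$ cores on average. These two tensors are always related by one shift, so they are neighbours. ∎

**Proof of Theorem 15.** We have $R\ge2$, since some inputs have an unfolding of rank 2. Take
$$k=m+1,\qquad K=3k,\qquad t=\lceil\log 3k\rceil,\qquad B=\lceil6k\log R\rceil.$$
Then $r\ge2kt$. If (2) held, Lemma 13 would give sensitivity at least
$$k\Big(1-\frac1{3k}\Big)\Big(1-\frac2{3k}\Big)>k-1=m.$$
So (2) fails. Now $2^t<6k$ and $k\le2m$, so $4^{kt}\le(6k)^{4m}$. Also $BK^2\le63k^3\log R\le(6k)^3\log R$. Hence
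$$d<K(BK)^m4^{kt}\le(BK^2)^m(6k)^{4m}\le\big((6k)^7\log R\big)^m.\qquad∎$$

**Proof of Corollary 16.** The first item follows from Theorems 8 and 14, and the second from Theorems 11 and 15.

For the third, let $m=\lfloor\log d/(10\log\log d)\rfloor$. For large $d$, we have $2(m+1)\lceil\log(3m+3)\rceil\le\log d\le r$ and $6m+6\le\log d$, while $d^{1/m}\ge(\log d)^{10}$. By Theorem 15, sensitivity at most $m$ would force $\log R\ge(\log d)^3$, which excludes polynomial width. ∎
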